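# Minimizing Weakly Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borodin, Lê and Ye introduced the weakly submodular functions, a class containing the monotone submodular functions and metric dispersion, and showed that its monotone members can be maximized within a constant factor. We ask how well they can be minimized.

For the problem of choosing a cheapest set of $k$ out of $n$ elements, we determine the optimal approximation ratio in the value oracle model for every $n$ and $k$, up to logarithmic factors. For $k=\delta n$ with $\delta<1$ fixed, the ratio is $n^{\min\{2,1/\delta\}}$. We also show that the optimal ratio is $\tilde\Theta(n^2)$ both for vertex cover and for approximating a function everywhere, where the ratios for submodular functions are $2$ and $\tilde\Theta(\sqrt n)$. Without monotonicity, minimization over non-empty sets admits no finite ratio.

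**keywords:** weakly submodular functions, proportionally submodular functions, minimization, value oracles

## 1 Introduction

Submodular functions can be maximized approximately by greedy and local search algorithms, and they can be minimized by convex methods. Borodin, Lê and Ye [1] showed that the first property survives when each term of the submodular inequality is weighted by a cardinality. They called the resulting functions *weakly submodular*. The class was later renamed *proportionally submodular*, and it should not be confused with the functions of bounded submodularity ratio (see [11]). The work on it that we know of concerns maximization. In this paper we ask what survives of minimization.

Our main problem is to minimize a monotone weakly submodular function $f$ on $n$ elements subject to $|S|\ge k$. The two motivating examples are fairly tractable. Monotone submodular functions admit ratio $\tilde O(\sqrt n)$ [6], and metric dispersion admits ratio $2$ [9]. The whole class behaves differently from both. Writing $m=n-k$, we prove that the optimal ratio is as follows, up to logarithmic factors.

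| Range | Optimal ratio |
|---|---|
| $k\le n/2$ | $k^2$ |
| $k=\delta n$, for fixed $1/2\le\delta<1$ | $n^{1/\delta}$ |
| $n^{2/3}\le m\le n/\log n$ | $m^2/n$ |
| $1\le m\le n^{2/3}$ | $\sqrt m$ |

Theorem 5.1 gives a formula covering all $n$ and $k$. The upper bounds are attained in polynomial time. The lower bounds are unconditional and apply to randomized algorithms. To our knowledge, the only earlier lower bounds were those inherited from submodular functions, which stop at about $\sqrt n$ [12].

Section 2 collects the basic inequalities. Section 3 constructs the functions behind our lower bounds and settles the non-monotone problem. Section 4 discusses earlier work. Section 5 treats cardinality constraints, and Section 6 treats matroids, vertex covers and approximation everywhere. Section 7 lists open problems.

## 2 Preliminaries

Let $U$ be a universe of $n$ elements. All set functions are non-negative and satisfy $f(\emptyset)=0$. Following [1], $f$ is *weakly submodular* if for all $S,T\subseteq U$,
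$$|T|f(S)+|S|f(T)\ge |S\cap T|f(S\cup T)+|S\cup T|f(S\cap T).$$
Every monotone submodular function has this property [1, Proposition 3.1]. We write $S+e$ for $S\cup\{e\}$ and $f_C(A)$ for $f(C\cup A)-f(C)$.

Algorithms access $f$ by value queries, and arithmetic has unit cost. A randomized algorithm must achieve its ratio with probability at least $2/3$. All implied constants are absolute.

**Lemma 2.1.** *A function $f$ is weakly submodular if and only if, for all pairwise disjoint $A,B,C$ with $C\neq\emptyset$,*
$$f_{C\cup B}(A)\le\Big(1+\frac{|B|}{|C|}\Big)f_C(A)+\frac{|A|}{|C|}f_C(B).\tag{1}$$

**Proof.** For disjoint $S$ and $T$, the defining inequality follows from non-negativity. Otherwise write $S=C\cup A$ and $T=C\cup B$ with $C=S\cap T$. Subtracting $(|S|+|T|)f(C)$ from both sides gives $|T|f_C(A)+|S|f_C(B)\ge|C|\big(f_C(B)+f_{C\cup B}(A)\big)$, which is (1). ∎

In the next three lemmas, $f$ is monotone and weakly submodular. The first is a crude form of a bound of Santiago and Yoshida [11, Example 1.3].

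**Lemma 2.2.** *If $C\ne\emptyset$ and $f_C(e)\le D$ for all $e\in A$, then $f_C(A)\le |A|(1+|A|/|C|)^2D$.*

**Proof.** Add the elements of $A\setminus C$ one at a time. By (1), an addition to a set of size $c$ multiplies the largest remaining marginal by at most $1+2/c\le((c+1)/c)^2$. These factors telescope. ∎

**Lemma 2.3.** *Let $t\in O$, $|O|=k$ and $f(O)\le M$. If $|A|\le 2k$ and $f(\{t,e\})\le M$ for all $e\in A$, then $f(A)\le 37k^2M$.*

**Proof.** For $e\in A\setminus O$, inequality (1) with $C=\{t\}$ and $B=O\setminus\{t\}$ gives $f_O(e)\le(k+1)M\le 2kM$. By Lemma 2.2, $f(A)\le f(O)+f_O(A)\le M+2k\cdot9\cdot2kM$. ∎

**Lemma 2.4.** *One can compute $O(n^2\log n)$ numbers such that, for every non-empty $O$, one of them lies in $[f(O),2f(O)]$.*

**Proof.** Fix $t\in O$ and let $D=\max_{e\in O}f(\{t,e\})$. Lemma 2.2 with $C=\{t\}$ gives $D\le f(O)\le n^3D$. So the numbers $2^jf(\{t,e\})$ with $t,e\in U$ and $0\le j\le\lceil3\log_2n\rceil$ suffice. ∎

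Our lower bounds use the following standard argument [3, 12].

**Lemma 2.5.** *Let $\varphi$ be a fixed function and $g$ a random one, with $\Pr[g(S)\ne\varphi(S)]\le\epsilon$ for every fixed $S$. Run an algorithm making at most $Q$ queries on both, with the same coins. With probability at least $1-(Q+1)\epsilon$, the outputs coincide and, if the output is a set $S$, also $g(S)=\varphi(S)$.*

**Proof.** Fix the coins. Take a union bound over the sets queried or returned in the run on $\varphi$. ∎

We also use two tail bounds. If $y$ is a sum of $s$ independent $0/1$ variables and has mean $\nu$, then
$$\Pr\big[y<\nu-\sqrt{2L\nu}\,\big]\le e^{-L},\qquad \Pr[y<\nu-a]\le e^{-2a^2/s}.\tag{2}$$
Both bounds also hold for $s$ samples drawn without replacement [7].

## 3 Examples of Weakly Submodular Functions That Hide a Set

Fix a set $O\subseteq U$. We call its elements *insiders* and all other elements *outsiders*. We want a function that is very small on $O$ but depends only on $|S|$ for a typical set $S$. The difficulty is that weak submodularity constrains pairs of sets at every distance. We first reduce it to a condition on single elements.

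### 3.1 A Sufficient Condition

**Lemma 3.1.** *Suppose that for all sets $X,Y$ and all distinct $i,j$ outside $Z=X\cup Y$,*
$$|X\cap Y|\,\big(f_{Z+j}(i)-f_Z(i)\big)\le f_X(i)+f_Y(j).\tag{3}$$
*Then $f$ is weakly submodular.*

**Proof.** Let $A=\{a_1,a_2,\dots\}$, $B=\{b_1,b_2,\dots\}$ and $C$ be pairwise disjoint. Apply (3) with $X=C\cup\{a_1,\dots,a_{u-1}\}$, $Y=C\cup\{b_1,\dots,b_{v-1}\}$, $i=a_u$ and $j=b_v$. Summing over $u$ and $v$ gives
$$|C|\big(f_{C\cup B}(A)-f_C(A)\big)\le|B|f_C(A)+|A|f_C(B),$$
which is (1). ∎

### 3.2 Staircase Functions

Our model is the product $|S\cap O|\cdot|S\setminus O|^{1/\theta}$. It vanishes on $O$, and among sets of a given size it is largest when there are $\theta$ insiders per outsider. We flatten it near this maximum by counting surplus outsiders as insiders.

Fix a real $\theta\ge1$ and an integer $L\ge1$. Define
$$\xi_z=\big\lceil\theta(z+7\sqrt{Lz})\big\rceil\quad(z\ge L),\qquad \xi_z=\xi_L\quad(0\le z<L).$$
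Note that $\xi_z\ge z+1$ always, and that $\xi_{z+1}\ge\xi_z+1$ for $z\ge L$. Let
$$P(z)=z/L\quad(0\le z\le L),\qquad P(z+1)=(1+1/\xi_z)P(z)\quad(z\ge L).$$
Put $d_z=P(z+1)-P(z)$ and $\mu_z=\xi_zd_z$.

We have $d_z=1/L$ for $z<L$, $d_L=1/\xi_L$, and $d_{z+1}/d_z=(\xi_z+1)/\xi_{z+1}\le1$ for $z\ge L$. Hence $P$ is increasing and concave. Also $\mu_z=\xi_0/L>1$ for $z<L$, and $\mu_z=P(z)$ for $z\ge L$. Therefore
$$\mu_z\ge P(z),\qquad \mu_{z+1}\le\mu_z\ \ (z<L),\qquad \mu_{z+1}=\mu_z+d_z\ \ (z\ge L).\tag{4}$$

Let $\zeta(s)=\min\{z\ge0: s\le z+\xi_z\}$. For a set $S$, put
$$y(S)=|S\setminus O|,\qquad z(S)=\min\{y(S),\zeta(|S|)\},\qquad w(S)=|S|-z(S).$$
The *staircase function* of $O$ is
$$F(S)=F^O(S)=\mu_0\min\{|S|,\xi_0\}+w(S)\,P(z(S)).$$

Adding an element raises each of $y(S)$ and $\zeta(|S|)$ by $0$ or $1$. It therefore raises exactly one of $w(S)$ and $z(S)$ by $1$. Call $S$ *capped* if $y(S)>z(S)$. A capped set has $z(S)=\zeta(|S|)$, and hence $w(S)\le\xi_{z(S)}$.

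**Lemma 3.2.** *Let $e\notin S$, $z=z(S)$ and $w=w(S)$.*

*(a) If $e$ is an outsider or $S$ is capped, then $F_S(e)=\max\{wd_z,\mu_z\}$. For capped $S$ this equals $\mu_z$.*

*(b) Otherwise $S+e$ is not capped and $z(S+e)=z$. In this case $F_S(e)=\mu_0$ if $|S|<\xi_0$, and $F_S(e)=P(z)$ if $|S|\ge\xi_0$.*

*In particular, $F_S(e)\ge P(z)$ for every $e$, and $F_S(e)\le\mu_z$ for every insider $e$.*

**Proof.** In case (a) we have $y(S+e)\ge z+1$. So $z$ rises exactly when $\zeta(|S|+1)\ge z+1$, that is, when $w\ge\xi_z$. If it rises, the gain is $wd_z\ge\mu_z$.

Suppose instead that $w<\xi_z$. If $z=0$, then $|S|<\xi_0$ and the gain is $\mu_0$. If $z\ge1$, then $\zeta(|S|)\ge z$ gives $w\ge\xi_{z-1}$. Thus $\xi_{z-1}<\xi_z$, so $z>L$, and the gain is $P(z)=\mu_z$.

In case (b) we have $y(S+e)=y(S)=z$, so it is $w$ that rises. The formulas follow because $|S|<\xi_0$ forces $z=0$. The last assertion follows from (4). ∎

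**Proposition 3.3.** *Every staircase function is monotone and weakly submodular.*

**Proof.** Monotonicity follows from Lemma 3.2. We verify (3). Let $C=X\cap Y$, $z=z(Z)$ and $d=d_z$. Let $\Delta=F_{Z+j}(i)-F_Z(i)$, which is symmetric in $i$ and $j$.

We first show that $\Delta\le d$.

- Suppose one of the two elements, say $i$, is an outsider. By (4), $\max\{wd_z,\mu_z\}$ grows by at most $d$ when $w$ or $z$ rises by one. So $\Delta\le d$.
- If both are insiders and $Z$ is not capped, Lemma 3.2(b) gives $\Delta\le0$.
- If both are insiders and $Z$ is capped, then $F_Z(i)=\mu_z$ and $F_{Z+j}(i)\le\max\{\mu_z,\mu_{z+1}\}$. So $\Delta\le d$, and $\Delta\le0$ if $z<L$.

Now consider the right side of (3). The functions $z(\cdot)$ and $w(\cdot)$ are monotone and $P$ is concave. Hence each of $F_X(i)$ and $F_Y(j)$ is at least $P(z(C))\ge z(C)d$. If one of them falls under Lemma 3.2(a), it is also at least $w(C)d$. Their sum is then at least $|C|d$, and (3) holds.

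Inequality (3) also holds whenever $\Delta\le0$. In the only remaining case, $i$ and $j$ are insiders, $X$ and $Y$ are not capped, $Z$ is capped, and $z\ge L$. By concavity,
$$F_X(i)+F_Y(j)\ge P(y(X))+P(y(Y))\ge P(y(Z))+P(y(C))\ge P(z)+z(C)d.$$
Here $P(z)=\xi_zd\ge w(Z)d\ge w(C)d$. So the sum is again at least $|C|d$. ∎

Let $\varphi=F^\emptyset$. This function depends only on cardinality. The next proposition shows that $F^O$ is far below $\varphi$ on $O$, yet usually equal to it elsewhere.

**Proposition 3.4.**

*(a) If $k>10\theta L$, $|S|\ge k$ and $O\neq\emptyset$, then*
$$\frac{\varphi(S)}{F^O(O)}=\Omega\Big(\frac1\theta\Big(\frac{k}{\theta L}\Big)^{1+1/\theta}\Big).\tag{5}$$

*(b) Fix $S$ and let $O$ be random. Suppose that $y(S)$ has mean $\nu\ge|S|/(1+\theta)$ and obeys the first bound in (2). Then $\Pr[F^O(S)\ne\varphi(S)]\le e^{-L}$.*

**Proof.** (a) We have $F^O(O)\le\xi_0^2/L\le81\theta^2L$.

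Let $z=\zeta(k)$, so that $\varphi(S)\ge(k-z)P(z)$. From $k\le z+\xi_z\le10\theta\max\{z,L\}$ we get $z\ge k/(10\theta)>L$. Minimality of $z$ gives $k-z\ge\xi_{z-1}\ge z$, so $k-z\ge k/2$. For $j\ge L$,
$$\ln\Big(1+\frac1{\xi_j}\Big)\ge\frac1{\xi_j+1}\ge\frac1{\theta(j+9\sqrt{Lj})}\ge\frac1\theta\Big(\frac1j-\frac{9\sqrt L}{j^{3/2}}\Big).$$
Since $\sum_{j\ge L}j^{-3/2}\le3/\sqrt L$, summation gives $P(z)\ge e^{-27}(z/L)^{1/\theta}$. This proves (5).

(b) Let $y=y(S)$. With probability at least $1-e^{-L}$ we have $y\ge\nu-\sqrt{2L\nu}$. Then $\sqrt\nu\le\sqrt y+\sqrt{2L}$, and so $\nu\le y+\sqrt{2Ly}+2L$. Consequently
$$|S|-y\le(1+\theta)\nu-y\le\theta\big(y+3\sqrt{Ly}+4L\big)\le\xi_y.$$
Thus $\zeta(|S|)\le y$, which gives $F^O(S)=\varphi(S)$. ∎

### 3.3 A Non-Monotone Function with a Hidden Zero

A submodular function can be minimized over the non-empty sets in polynomial time. The next example shows that this fails completely for weakly submodular functions.

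**Theorem 3.5.** *Any algorithm that minimizes weakly submodular functions over the non-empty sets within a finite ratio makes $2^{\Omega(n)}$ queries, for even $n$.*

**Proof.** Let $n=2k$ and $|O|=k$. In this proof we measure sizes in units of $k$. Put $x=|S\cap O|/k$, $y=|S\setminus O|/k$ and $D(S)=x-y$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Let $\eta>0$ be a sufficiently small constant. Put $J(\tau)=\tau^2/2$ for $\tau\le\eta$, and $J(\tau)=\eta\tau-\eta^2/2$ for $\tau\ge\eta$. Let $H=\chi\cdot(\sqrt\eta+J)$. Then $H$ is non-negative and continuously differentiable. Except at $\eta$, it satisfies $-K\sqrt\eta\le H''\le1$, where $K$ depends only on $\chi$. Define
$$u(S)=x(1-x)+y(1-y)+H(x-y),\qquad G(S)=|S|\,u(S).$$

We claim that $G$ is weakly submodular. Let $S\setminus T$ contain $a_1$ units of insiders and $a_2$ units of outsiders. Put $a=a_1+a_2$ and $\alpha=a_1-a_2$. Define $b_1,b_2,b,\beta$ in the same way from $T\setminus S$. In our units, $|S||T|=|S\cap T||S\cup T|+ab$ and $|S\cap T||S\cup T|\le4$. It therefore suffices to prove
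$$V:=u(S\cup T)+u(S\cap T)-u(S)-u(T)\le \tfrac14ab\,(u(S)+u(T)).\tag{6}$$
With $D=D(S\cap T)$, we have $V=-2(a_1b_1+a_2b_2)+I$, where
$$I=H(D+\alpha+\beta)+H(D)-H(D+\alpha)-H(D+\beta).$$

If $\alpha\beta\ge0$, then $I\le\alpha\beta\le a_1b_1+a_2b_2$ and $V\le0$. So assume $\alpha>0>\beta$. Then $V\le I\le K\sqrt\eta\,ab$, and (6) holds unless $u(S)+u(T)<4K\sqrt\eta$.

For small $\eta$, this last inequality places the points $(x,y)$ of both $S$ and $T$ within $1/100$, coordinatewise, of corners of the unit square. The corner $(0,1)$ is excluded because $H\ge1/4$ near $-1$. Hence $\ell=D(T)$ and $h=D(S)$ each lie within $1/50$ of $0$ or $1$, and $\ell<h$. With $\gamma=\min\{\alpha,-\beta\}$,
$$I=H(\ell+\gamma)-H(\ell)+H(h-\gamma)-H(h).$$

If $\ell$ and $h$ are near the same integer, then $H$ is convex on $[\ell,h]$ and $I\le0$. Otherwise $S$ is near $(1,0)$, and $T$ is near $(0,0)$ or $(1,1)$. Then $\gamma\le\min\{a,b\}\le1/50$. The last two terms of $I$ vanish and $H'\le\eta$ on $(-\infty,1/3]$, so $I\le\eta\gamma$. On the other hand, $ab\ge\gamma(h-\ell-\gamma)\ge\gamma/2$ and $u(T)\ge\sqrt\eta$. This gives (6) when $\eta\le1/64$, proving the claim.

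Now choose $O$ uniformly at random. If $D(S)\le\eta$, then $u(S)=(x+y)-(x+y)^2/2+\sqrt\eta$, which is positive and depends only on $|S|$. By (2), a fixed $S$ has $D(S)>\eta$ with probability at most $e^{-\eta^2k/4}$. Since $G(O)=0$, Lemma 2.5 completes the proof. ∎

From here on, all functions are monotone.

## 4 Related Work

Borodin, Lê and Ye [1] analyze greedy and local search algorithms for maximization. Santiago and Yoshida [11] improve the cardinality guarantee to a $0.197$ fraction of the optimum. Ghadiri, Santiago and Shepherd [4] place the class in a hierarchy defined by second differences. Their condition with parameter $1$ corresponds to (1) for singletons $A$ and $B$. El Halabi and Jegelka [2] study minimization under a different relaxation, in which marginals grow by at most a fixed factor. That assumption fails here, since a marginal can rise from zero.

The closest results concern submodular costs. Svitkina and Fleischer [12] prove an $\Omega(\sqrt{n/\log n})$ lower bound for minimization subject to $|S|\ge k$, and give a matching bicriteria algorithm. The $\sqrt m$ term of our lower bound is their instance, padded with free elements. Goemans, Harvey, Iwata and Mirrokni [6] approximate any monotone submodular function everywhere within $O(\sqrt n\log n)$. Submodular instances therefore cannot give larger query lower bounds than this. Submodular vertex cover has ratio $2$ [5, 8].

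The strategy of hiding a random set comes from [3, 6, 12]. Our algorithms also draw on three classical devices: taking the nearest neighbours of a guessed centre [9], the cycle lemma of Dvoretzky and Motzkin [13], and Pitt's rule of sampling with probability inversely proportional to cost [10].

## 5 Weakly Submodular Function Minimization Subject to a Cardinality Constraint

Given a monotone weakly submodular $f$ and $1\le k<n$, we seek a cheapest set of at least $k$ elements. Let $m=n-k$, and define
$$\rho(n,k)=\begin{cases}k^2&\text{if }k\le n/2,\\[2pt] \sqrt m+\dfrac mn\,m^{n/k}&\text{if }k>n/2.\end{cases}$$

We use three algorithms. The last two take an estimate $M$ of the optimum and are run for every candidate from Lemma 2.4. We keep the cheapest feasible set found.

**Nearest Neighbours**

1. For each $t\in U$, form a set of $k$ elements $e$ with the smallest values $f(\{t,e\})$.
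2. Return the cheapest of these sets.

**Cyclic Sweep** (run for each rotation $e_1,\dots,e_n$ of a fixed order of $U$)

1. Let $p=n/k$ and $C=\{e_1\}$.
2. For $i=1,\dots,n-1$, add $e_{i+1}$ to $C$ if $f_C(e_{i+1})\le pM+\frac pi f(C)$.
3. Return $C$.

**Inverse-Cost Sampling** (for $m\le n/(8\ln n)$ and $M>0$)

1. Let $s=\lfloor(k-1)/(4m)\rfloor$, $r=\lceil\sqrt m\rceil$ and $\lambda=2M/s$.
2. Let $C$ be a uniformly random set of size $s$.
3. While $|C|<k-r$, add an element $e\notin C$ chosen with probability proportional to $1/(f_C(e)+\lambda)$.
4. Return $C$ together with the $r$ elements $e\notin C$ of smallest $f_C(e)$.

**Theorem 5.1.** *Together, these algorithms achieve ratio $O(\rho(n,k)\log^3n)$ in polynomial time. Every randomized algorithm making at most $Q\ge2$ queries has ratio $\Omega(\rho(n,k)/\log^2Q)$.*

We analyze the algorithms in three lemmas before proving the theorem. In these lemmas, $O$ is an optimal set with $|O|=k$, and $f(O)\le M\le2f(O)$.

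**Lemma 5.2.** *Nearest Neighbours has ratio at most $37k^2$.*

**Proof.** For $t\in O$, every chosen element has $f(\{t,e\})\le f(O)$. Apply Lemma 2.3. ∎

**Lemma 5.3.** *For some rotation, Cyclic Sweep returns a superset of $O$ of cost at most $(1+n/m)\,n^{n/k}M$.*

**Proof.** Give insiders weight $p-1$ and outsiders weight $-1$. The weights sum to zero. Start the rotation just after a prefix of minimum weight. Every prefix of the rotated order then has non-negative weight, so the first $i$ elements include at least $i/p$ insiders. In particular, $e_1\in O$.

We show by induction that every insider is accepted. Suppose $e=e_{i+1}$ is an insider, and let $X=C\cap O$. Then $|X|\ge i/p$ and $|C|\le i$. By (1),
$$f_C(e)\le\frac{|C|}{|X|}f_X(e)+\frac{f(C)}{|X|}\le pM+\frac pif(C),$$
so $e$ is accepted.

Let $B_i$ be the cost after $i$ elements have been considered. Then $B_1\le M$, and Bernoulli's inequality gives $B_{i+1}\le(1+1/i)^pB_i+pM$. Hence
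$$\frac{B_n}{n^p}\le M+pM\sum_{i\ge2}i^{-p}\le\Big(1+\frac p{p-1}\Big)M=\Big(1+\frac nm\Big)M.\qquad∎$$

**Lemma 5.4.** *If $m\le n/(8\ln n)$ and $M>0$, then with probability at least $2/3$, Inverse-Cost Sampling returns a set of cost $O\big(\sqrt m+\frac{m^2}n\log n\big)M$.*

**Proof.** Since $m\ge1$, the hypothesis forces $\ln n>3$, and hence $k\ge23m$. In particular, $s=\Theta(n/m)$. The initial set lies in $O$ with probability at least $1-sm/n\ge3/4$, and we condition on this event.

Write $X=C\cap O$ and $Y=C\setminus O$, with sizes $x$ and $y$. Throughout step 3 we have $s\le x\le k-r$. We track the non-negative potential
$$\Phi=\frac1x\Big(f_X(Y)+\frac{2y}s\big(M-f(X)\big)\Big),$$
which is initially zero.

Adding an outsider $e$ increases $\Phi$ by at most $(f_C(e)+\lambda)/x$. For an insider $e\notin C$, put $\epsilon=f_X(e)$. By (1),
$$f_C(e)\le\epsilon+\frac{y\epsilon}x+\frac{f_X(Y)}x\le\epsilon+\frac{y\epsilon}x+\Phi.\tag{7}$$
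Therefore $f_{X+e}(Y)=f_X(Y)+f_C(e)-\epsilon\le(1+1/x)f_X(Y)+y\epsilon/s$. The potential after adding $e$ thus satisfies
$$\Phi'\le\Phi-\frac{y\epsilon}{s(x+1)}.\tag{8}$$

Define
$$\kappa_x=\frac m{x(k-x)},\qquad a_x=\prod_{j=s}^{x-1}(1-\kappa_j).$$
Note that $\kappa_x\le m/(k-1)\le1/(4s)$. We bound the expected change of $a_x\Phi$ in one step.

Let $\pi_e$ be the probability of choosing $e$. By the sampling rule, $\pi_e(f_C(e)+\lambda)$ has the same value $\omega$ for all $e\notin C$. There are $k-x$ remaining insiders and at most $m$ remaining outsiders. So the outsiders contribute at most
$$\frac{a_xm\omega}x=\sum_{e\in O\setminus C}\pi_e\,a_x\kappa_x\big(f_C(e)+\lambda\big).$$
We charge each term of this sum to the corresponding insider. By (7) and (8), the total coefficient of $\pi_e$ for an insider $e$ is then
$$\begin{aligned}
a_x\Big[(1-\kappa_x)\Phi'-\Phi+\kappa_x\big(f_C(e)+\lambda\big)\Big]
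&\le a_x\Big[\kappa_x(\epsilon+\lambda)+y\epsilon\Big(\frac{\kappa_x}x-\frac{1-\kappa_x}{s(x+1)}\Big)\Big]\\
&\le\kappa_x(\epsilon+\lambda).
\end{aligned}$$
The last inequality uses $\kappa_x\le1/(4s)$ and $a_x\le1$.

In any run, the values $\epsilon$ of the chosen insiders sum to at most $M$, and at most one insider is chosen at each value of $x$. Hence, at the end of step 3,
$$\mathbb E[a_x\Phi]\le M\max_{s\le j\le k-r}\kappa_j+\lambda\sigma,\qquad\text{where }\sigma=\sum_{j=1}^{k-1}\kappa_j.$$
Since $\kappa_j=\frac mk\big(\frac1j+\frac1{k-j}\big)$, the maximum is at most $\frac mk\big(\frac1s+\frac1r\big)$, and $\sigma=O(\frac mk\log n)=O(1)$. In particular, $a_x\ge e^{-2\sigma}=\Omega(1)$. We conclude that
$$k\,\mathbb E[\Phi]=O\Big(\frac mr+\frac{m\log n}s\Big)M=O\Big(\sqrt m+\frac{m^2\log n}n\Big)M.$$

At the end of step 3 we also have $f(C)\le M+k\Phi$ and $y\le m\le x$. At least $r$ insiders remain, and by (7) each has marginal at most $2M+\Phi$. Since $r\le|C|$, Lemma 2.2 shows that step 4 adds at most $4r(2M+\Phi)$. The expected cost of the output therefore obeys the stated bound. By Markov's inequality, the cost is at most nine times that expectation with conditional probability at least $8/9$. ∎

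**Proof of Theorem 5.1.** We begin with the upper bound. Lemma 5.2 covers the cases $k\le n/2$ and $f(O)=0$. Lemma 5.4 covers $m\le n/(8\ln n)$. In the remaining case we use Lemma 5.3. Since $(n/m)^{m/k}=(1+k/m)^{m/k}\le e$,
$$\frac nm\,n^{n/k}\le e\Big(\frac nm\Big)^3\cdot\frac mn\,m^{n/k}=O(\rho(n,k)\log^3n).$$

For the lower bound, let $L=\lceil\ln(8(Q+1))\rceil$ and $\theta=\max\{1,k/m\}$. Use the staircase function of a uniformly random $k$-set $O$. For fixed $S$, the mean of $y(S)$ is $|S|m/n\ge|S|/(1+\theta)$. By Proposition 3.4(b) and Lemma 2.5, the output $S$ satisfies $F^O(S)=\varphi(S)$ with probability at least $7/8$.

The ratio is therefore at least the right side of (5). This remains true when $k\le10\theta L$, because that expression is then bounded by a constant. Substituting for $\theta$ gives
$$\Omega\big((k/L)^2\big)\ \text{ for }k\le n/2,\qquad \Omega\Big(\frac mk\Big(\frac mL\Big)^{n/k}\Big)\ \text{ for }k>n/2.$$

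It remains to obtain the term $\sqrt m$ for $k>n/2$, using the instance of [12]. Let $r=\lfloor\sqrt m\rfloor$. Fix $W\subseteq U$ of size $m+r$, and let $R$ be a random $r$-subset of $W$. Put
$$\psi(S)=\min\{r,|S\cap W|\},\qquad g(S)=\min\big\{\psi(S),\,2L+|(S\cap W)\setminus R|\big\}.$$
The function $g$ is the rank function of a truncated partition matroid, so it is monotone and weakly submodular.

If $|S\cap W|\le r$, then $g(S)\ne\psi(S)$ requires $|S\cap R|>2L$. This has probability at most
$$\binom r{2L+1}\Big(\frac rm\Big)^{2L+1}\le\frac1{(2L+1)!}\le e^{-L}.$$
If $|S\cap W|>r$, the same bound follows by passing to a fixed $r$-subset of $S\cap W$. Every feasible set has $\psi$-value $r$, while the feasible set $(U\setminus W)\cup R$ has $g$-value at most $2L$. Lemma 2.5 gives ratio $\Omega(\sqrt m/L)$. ∎

For $k=\delta n$ with $\delta<1$ fixed, only the two deterministic algorithms are needed. Up to constants depending on $\delta$, their ratio is $n^{\min\{2,1/\delta\}}$ and the lower bound is $(n/\log Q)^{\min\{2,1/\delta\}}$.

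## 6 Minimization Subject to Matroid and Other Constraints

The deterministic algorithms make little use of the constraint. We first apply them to the problem of finding a cheapest basis of a matroid, given by an independence oracle.

**Theorem 6.1.** *For a matroid of rank $1\le k<n$ and a monotone weakly submodular cost, a basis within a factor*
$$O\Big(\min\Big\{k^2,\ \frac n{n-k}\,n^{n/k}\Big\}\Big)$$
*of the cheapest can be found in deterministic polynomial time. For $k\le n-n/\log n$, this is optimal up to logarithmic factors.*

**Proof.** Let $O$ be a cheapest basis. For each $t$, compute a minimum weight basis for the weights $f(\{t,e\})$. Such a basis also minimizes the largest weight. When $t\in O$, that weight is at most $f(O)$, so Lemma 2.3 applies.

The set given by Lemma 5.3 contains $O$, so we can also extract a basis from it. This gives the second bound. Optimality follows from Theorem 5.1, applied to the uniform matroid. ∎

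For vertex cover, the ratio rises from $2$ for submodular costs to nearly $n^2$.

**Theorem 6.2.** *Vertex cover on $n$ vertices with a monotone weakly submodular cost has a polynomial time $O(n^2)$-approximation. Every algorithm making at most $Q\ge2$ queries has ratio $\Omega(n^2/\log^2Q)$, even when the graph is a matching.*

**Proof.** We may assume that the graph has an edge. Let $O$ be an optimal cover. Guess $t\in O$ and $D=\max_{e\in O}f(\{t,e\})$, and let $V=\{e:f(\{t,e\})\le D\}$. Then $O\subseteq V$. Take all neighbours of $U\setminus V$, together with both ends of a maximal matching among the edges still uncovered. This is a cover inside $V$ of size at most $2|O|$, so Lemma 2.3 applies.

For the lower bound, take a matching with $k=\lfloor n/2\rfloor$ edges. Let $O$ contain one end of each edge, chosen uniformly and independently. For fixed $S$, the number $y(S)$ is a sum of independent $0/1$ variables with mean at least $|S|/2$. Every cover has at least $k$ vertices. Apply Proposition 3.4 and Lemma 2.5 with $\theta=1$ and $L=\lceil\ln(8(Q+1))\rceil$. ∎

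One can also try to prepare for all constraints at once. Following [6], an algorithm *approximates $f$ everywhere* within $\alpha$ if it outputs a function $\hat f$, computable without further queries, such that $f\le\hat f\le\alpha f$.

**Theorem 6.3.** *A monotone weakly submodular function can be approximated everywhere within $O(n^2\log n)$ using $O(n^3)$ queries. With at most $Q\ge2$ queries, the factor must be $\Omega(n^2/\log^2Q)$.*

**Proof.** For each $t$, order $U$ by increasing $f(\{t,e\})$, with $t$ first. Let $A_j$ consist of the first $j$ elements, and query all the sets $A_j$ and $A_j+e$. Given $S$ of size $k\ge1$, choose any $t\in S$ and put
$$\hat f(S)=f(A_k)+4k\max_{e\in S}f_{A_k}(e).$$
Set $\hat f(\emptyset)=0$. By Lemma 2.2, $\hat f(S)\ge f(A_k\cup S)\ge f(S)$.

Let $M=f(S)$. Every $e\in A_k$ has $f(\{t,e\})\le M$. For $j\le k$, apply Lemma 2.3 to a $j$-subset of $S$ containing $t$. This gives $f(A_j)\le37j^2M$. For $e\in S\setminus A_k$ and $j<k$, inequality (1) gives
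$$\frac{f_{A_{j+1}}(e)}{j+1}\le\frac{f_{A_j}(e)}j+\frac{f(A_{j+1})-f(A_j)}{j(j+1)}.$$
The last terms sum to $O(M)$ over each range $2^i\le j<2^{i+1}$, and $f_{A_1}(e)\le M$. Hence $f_{A_k}(e)=O(kM\log2k)$, and $\hat f(S)=O(k^2\log2k)f(S)$.

For the lower bound, take $\theta=1$, the same $L$ as before, and a random set $O$ of size $\lfloor n/2\rfloor$. With probability at least $1-\frac13-\frac13-\frac18>0$, the algorithm produces the same $\hat f$ on $\varphi$ and on $F^O$, and is correct on both. Then $\varphi(O)\le\hat f(O)\le\alpha F^O(O)$, and (5) gives the claim. ∎

## 7 Conclusion and Open Problems

Weighting the submodular inequality by cardinalities costs only a constant factor for maximization, but it costs a polynomial factor for minimization. We have determined that polynomial for every cardinality constraint, for vertex cover, and for approximation everywhere.

Several questions remain. Our upper and lower bounds differ by logarithmic factors, and we do not know the exact order. Inverse-Cost Sampling relies on every set of size $k$ being feasible, so the optimal ratio for general matroids of rank very close to $n$ is open. Finally, a staircase function has a short description once $O$ is known. Theorem 6.3 therefore limits what can be found by queries, but not what can be stored. Does every monotone weakly submodular function have a polynomial-size sketch that is accurate within $n^{2-\epsilon}$, for some fixed $\epsilon>0$?
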